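\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\punctual}{\mathsf{PunctualSketch}}
\newcommand{\lazy}{\mathsf{LazySketch}}
\newcommand{\sampled}{\mathsf{SampledFlush}}
\newcommand{\cms}{\mathsf{CMS}}
\newcommand{\cs}{\mathsf{CS}}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Lazy Updates Need Secrets:\\ Update-Time Lower Bounds for Pan-Private Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first private sketches for continual observation rewrote every counter at every arrival.
Recent methods avoid this cost by buffering updates or by sampling noise on demand.
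These methods depend on state that the adversary never sees.
We show that some secrecy is necessary for speed.
Our lower bounds are unconditional and hold in the cell-probe model, for information-theoretic $(\varepsilon,\delta)$-privacy with constant $\varepsilon$ and $\delta\le 1/\log n$, where $n$ is the domain size.

Suppose that the adversary sees the address of every write and one snapshot of the memory, apart from $s$ secret bits.
Consider an algorithm that writes $B$ bits per update on average and estimates each frequency in a stream of length $T$ to within $\alpha\ge1$, except with a small constant probability.
We prove that $(B+1)(s+1)=\Omega(\min\{n,T/\alpha^2\})$.
This is tight up to factors polylogarithmic in $T$ and $1/\delta$ when $n\le T$ and $\alpha$ is at least a large multiple of $\log(1/\delta)$.
Against the addresses alone, or the snapshot alone, one write per update is enough.
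We also treat standard pan-privacy, where only the snapshot is exposed.
There, releasing a random Count Sketch of depth $\lceil 2\log n\rceil$ and width $\log n\le w\le\sqrt n$, with mean squared error $T/(128w)$ per cell and $w\polylog n$ words of memory, takes $\Omega(\log n/\log\log n)$ writes per update.
With hidden memory, a constant number suffices on long streams.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Count-Min Sketch ($\cms$)~\cite{CM05} and the Count Sketch ($\cs$)~\cite{CCF02} summarize a stream in a $d\times w$ array of counters.
An arrival changes only $d$ of them, so the sketch can keep pace with a fast stream however wide it is.
It is natural to ask whether this speed survives when the sketch must be differentially private.

Under \emph{continual observation}~\cite{DNPR10,CSS11}, the adversary sees a release after every arrival.
The method of Epasto \textit{et al.}~\cite{EMM23} refreshes all $dw$ counters each time.
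Holland~\cite{Hol25} calls this method the $\punctual$ and proposes the $\lazy$, which collects exact counts in a hidden buffer and flushes one column per arrival.
Pagh and Sejer~\cite{PS26} remove the resulting delay by keeping exact counts and sampling noise only for the cells that are queried.
Both faster methods keep data that would violate privacy if it were seen.

Two well-studied models limit what an algorithm can hide.
\emph{Pan-privacy}~\cite{DNPRY10} lets the adversary copy the memory once, without warning.
\emph{Differential obliviousness}~\cite{CCMS19,ADK19} lets the adversary watch which addresses are accessed.
A host that monitors page accesses and can dump the memory once has both powers.
Either power can be resisted cheaply.
Against a snapshot, we initialize the counters with noise and increment them in place.
Against an observer of write addresses, we append each item to an array.
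The first solution leaks through its addresses, and the second through its contents.
Rewriting every noisy counter at every step resists both.

The question is whether anything faster can do so.
An algorithm might secret-share its buffer, move counters between locations, or spread a small amount of information over many steps.
A lower bound has to rule out every such encoding.

\subsection{Our Solution}

We prove lower bounds that count only \emph{writes} to memory.
Reading, computation and initialization are free, and the algorithm may be adaptive, randomized and amortized.
Let $u$ be the average number of $b$-bit cells written per update, and let $s$ be the number of bits that escape the snapshot.

Our main tool is a walk that runs the algorithm forwards and backwards.
Accuracy lets us attach a vector to each state so that, at a typical time, an arrival of $x$ adds almost exactly the unit vector $e_x$.
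Privacy says that the resulting state could have been reached by many other items, through writes to the same cells.
We step back along one of those items, forward along another, and repeat.
The walk only ever changes the cells written by the first update.
Yet its endpoint records a long signed sum of nearly random items, so those cells must hold many bits.

Our contributions are listed below, for constant $\varepsilon$ and $\delta\le1/\log n$.
\begin{itemize}
\item Against the write addresses and one snapshot, frequency estimation with error $\alpha\ge1$ and small constant failure probability requires
\[
(ub+1)(s+1)=\Omega\big(\min\{n,\,T/\alpha^2\}\big)
\]
(Theorem~\ref{thm:main}).
The memory may be arbitrarily large, and only one estimate is needed, at the end of the stream.
For a fixed linear workload with mean squared error $o(T)$, the right-hand side becomes the rank of the workload (Theorem~\ref{thm:workload}).
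\item An algorithm, $\sampled$, that matches the frequency estimation bound up to polylogarithmic factors when $n\le T$ and $\alpha$ is at least a large multiple of $\log(1/\delta)$ (Theorem~\ref{thm:upper}).
On long streams, pan-private versions of the $\punctual$ and the $\lazy$ lie at the two ends of the optimal curve (Section~\ref{sec:ends}).
\item Against a snapshot alone, accurately releasing a random sketch of depth $d=\lceil2\log n\rceil$ and width $\log n\le w\le\sqrt n$, in $w\polylog n$ words, requires $\Omega(d/\log\log n)$ writes per update (Theorem~\ref{thm:pan}).
With hidden memory, $O(1)$ amortized probes suffice on long streams, even under continual observation (Corollary~\ref{cor:separation}).
\end{itemize}
\noindent
To our knowledge, the first result is the first polynomial cell-probe lower bound that is caused by differential privacy, and the last is the first separation in update time between pan-privacy and continual observation.
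The bounds concern information-theoretic privacy.
They do not apply to computational privacy, where a short secret key can encrypt the memory.
Table~\ref{tab:comparison} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}\hline
Adversary sees the outputs and & Lower bound on $u$ & Upper bound on $u$\\ \hline\hline
\multicolumn{3}{|c|}{\textbf{Frequency estimation}}\\ \hline
the write addresses & & $1$\\ \hline
one snapshot & & $1$\\ \hline
both & $\Omega(n/b)$ & $O(n)$\\ \hline\hline
\multicolumn{3}{|c|}{\textbf{Releasing a sketch of depth $\lceil 2\log n\rceil$}}\\ \hline
nothing else & & $O(1)$\\ \hline
one snapshot & $\Omega(\log n/\log\log n)$ & $O(\log n)$\\ \hline
\end{tabular}
\caption{Amortized cells written per update, with $s=0$.
The upper part takes $\alpha$ polylogarithmic and $T\ge n\alpha^2$.
The lower part uses the parameters of Corollary~\ref{cor:separation}.
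Both lower bounds are new.}
\label{tab:comparison}
\end{table}

\subsection{Paper Outline}

Section~\ref{sec:prelims} defines the model.
Section~\ref{sec:walk} analyzes the zig-zag walk, on which both lower bounds rest.
Section~\ref{sec:oblivious} proves the trade-off between writes and secret bits, together with the matching algorithm.
Section~\ref{sec:pan} treats standard pan-privacy.
Section~\ref{sec:priors} discusses prior work.

\section{Preliminaries}
\label{sec:prelims}

A stream is a sequence $x_1,\ldots,x_T\in[n]$ with $n\ge2$, and $f\in\mathbb Z^n$ is its frequency vector.
Logarithms, the entropy $H$ and the mutual information $I$ are in base two.
An unmarked norm is Euclidean.

\subsection{Privacy}

Two streams are \emph{neighboring} if they differ in one position.

\begin{definition}[Differential Privacy~\cite{DR14}]
A random variable $\mathcal V(\mathcal X)$ that depends on a stream $\mathcal X$ is $(\varepsilon,\delta)$-differentially private if
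$\prob[\mathcal V(\mathcal X)\in E]\le e^\varepsilon\,\prob[\mathcal V(\mathcal X')\in E]+\delta$
for all neighboring $\mathcal X,\mathcal X'$ and all events $E$.
\end{definition}

The lower bounds use privacy only through the next lemma.
Estimates of this kind go back to McGregor \textit{et al.}~\cite{MMP10}.

\begin{lemma}
\label{lem:information}
Let the stream be uniform on $[n]^T$, let $X$ consist of $L$ of its positions, and let $\mathcal V$ be discrete and $(\varepsilon,\delta)$-differentially private.
Then
\[
I(X;\mathcal V)\le L\,(1+\varepsilon\log e+2\delta\log n).
\]
\end{lemma}
\begin{proof}
The items are independent, so the chain rule bounds $I(X;\mathcal V)$ by the sum of $I(x_t;\mathcal V\mid (x_i)_{i\ne t})$ over the $L$ positions $t$.
Fix $t$ and the other items.
Let $p_x$ be the law of $\mathcal V$ when $x_t=x$, and let $\bar p$ be the average of these laws.
Put $E_x=\{v:p_x(v)>2e^\varepsilon\bar p(v)\}$.
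Privacy gives
\[
p_x(E_x)\le e^\varepsilon\bar p(E_x)+\delta\le p_x(E_x)/2+\delta,
\]
so $p_x(E_x)\le2\delta$.
Since $p_x\le n\bar p$ everywhere, $\mathrm{KL}(p_x\,\|\,\bar p)\le\log(2e^\varepsilon)+2\delta\log n$.
The mutual information is the average of these divergences.
\end{proof}

The upper bounds use two standard mechanisms.

\begin{lemma}[\cite{DR14,KKMN09,Vad17}]
\label{lem:mechanisms}
Let $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\theta=\varepsilon^{-1}\ln(1/\delta)$.
\begin{enumerate}
\item Adding independent Gaussian noise, of a suitable variance $O(\Delta^2\theta^2)$, to each coordinate of a function with $\ell_2$-sensitivity $\Delta$ is $(\varepsilon/2,\delta/2)$-differentially private.
\item There is an $(\varepsilon/2,\delta/2)$-differentially private histogram that reports zero for every absent item and has mean squared error $O(\theta^2)$ on every other item.
\end{enumerate}
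\end{lemma}
\noindent
For an integer-valued function we round the Gaussian noise to an integer, which is post-processing.

\subsection{The Cell-Probe Model}

After $t$ arrivals, the \emph{state} of an algorithm is $\Sigma_t=(R_t,M_t,\sigma_t)$.
The \emph{memory} $M_t$ has $S$ cells of $b$ bits.
The \emph{secret register} $\sigma_t$ has $s$ bits.
The \emph{public record} $R_t$ lists the messages released at times $0,\ldots,t$, each from a countable set.
The initial state has an arbitrary distribution that does not depend on the stream.

At time $t$, the algorithm sees $t$, $x_t$, all of $\Sigma_{t-1}$ and fresh random coins.
It chooses a set $W_t\subseteq[S]$ and rewrites those cells.
It also rewrites the secret register and appends a message to the record.
Nothing else is retained.
The \emph{update cost} $u$ is the maximum over streams of $\E\sum_t|W_t|/T$.
Only writes to $M$ are charged, so a lower bound on $u$ also bounds the amortized expected update time of any RAM with $b$-bit words.

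\begin{definition}[Pan-Privacy]
An algorithm is \emph{$(\varepsilon,\delta)$-pan-private} if $(R_T,M_\tau)$ is $(\varepsilon,\delta)$-differentially private for each fixed $\tau\in\{0,\ldots,T\}$.
It is \emph{obliviously $(\varepsilon,\delta)$-pan-private} if the same holds for $(R_T,M_\tau,W_1,\ldots,W_T)$.
\end{definition}
\noindent
With $s=0$, the first notion is event-level pan-privacy against one unannounced intrusion~\cite{DNPRY10,DNPR10}.
The second treats the write addresses as further outputs.
The two coincide when the addresses follow a fixed schedule, such as a round robin.

The final estimate $Y$ is any function of $\Sigma_T$.
Our algorithms release it as their last message.
A frequency estimate is \emph{$\alpha$-accurate} if $\prob[|Y_x-f_x|>\alpha]\le10^{-6}$ for every stream and every item $x$.
By Chebyshev's inequality, mean squared error $\alpha^2$ implies $1000\alpha$-accuracy.
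We make no attempt to optimize constants.

\subsection{Linear Sketching}

A sketch of depth $d$ and width $w$ has hash functions $h_i:[n]\to[w]$ and signs $g_i:[n]\to\{-1,1\}$, for $i\in[d]$.
The signs are random in the $\cs$ and equal to one in the $\cms$.
The sketch array is $Af$, where column $x$ of the $dw\times n$ matrix $A$ has entry $g_i(x)$ in position $(i,h_i(x))$ for each $i$, and is zero elsewhere.
More generally, a \emph{linear workload} is any real matrix $A$ with one column per item.

\begin{definition}[Separating Matrix]
A matrix $A$ is \emph{$(k,\kappa)$-separating}, for $\kappa>0$, if $\|Az\|^2\ge\kappa\|z\|_1$ for every integer vector $z$ with $\|z\|_1\le2k$.
\end{definition}

The next lemma is the usual expander argument of Berinde \textit{et al.}~\cite{BGI08}.
We include the proof to cover signs.

\begin{lemma}
\label{lem:expander}
Let $d\ge2\log n$ and $k\le w/512$, and let the $h_i$ be independent and fully random.
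With probability at least $1-2/n$, the sketch matrix is $(k,d/2)$-separating for every choice of signs.
\end{lemma}
\begin{proof}
Fix $j\le w/256$ items and expose their $jd$ hash values in turn.
Call a value a \emph{repeat} if its position in the array has already been hit.
The total number of repeats does not depend on the order.
Each value is a repeat with conditional probability at most $1/256$.
So there are more than $jd/4$ repeats with probability at most $2^{jd}\,256^{-jd/4}\le n^{-2j}$.
By a union bound, with probability at least $1-2/n$ this happens for no set of at most $w/256$ items.

Now let $z$ be an integer vector with $\|z\|_1\le2k$.
List its nonzero entries as $z_1,z_2,\ldots$ by decreasing magnitude, and let $\rho_j$ count the repeats of the $j$th item.
Since $\rho_1+\cdots+\rho_j\le jd/4$ for all $j$, summation by parts gives $\sum_j\rho_j|z_j|\le d\|z\|_1/4$.
In each position of the array, the first item contributes its magnitude and each repeat cancels at most its own.
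As $Az$ is integral,
\[
\|Az\|^2\ge\|Az\|_1\ge\sum_j(d-2\rho_j)|z_j|\ge\frac d2\|z\|_1.\qedhere
\]
\end{proof}

\section{The Zig-Zag Walk}
\label{sec:walk}

This section makes no reference to algorithms.
Let $(U,X,V)$ be a triple of discrete random variables.
Later, $X$ will be a window of the stream, and $U$ and $V$ will describe the states before and after it.
We view the triple as a random edge with endpoints $U,V$ and label $X$, and we treat the ranges of $U$ and $V$ as disjoint.

The \emph{zig-zag walk} $N_0,X_1,N_1,\ldots,X_\ell,N_\ell$ starts at a copy $N_0$ of $U$.
Each step uses fresh randomness.
\begin{itemize}
\item For odd $i$, draw $(X_i,N_i)$ from the law of $(X,V)$ given $U=N_{i-1}$.
The $i$th edge is $(N_{i-1},X_i,N_i)$.
\item For even $i$, draw $(X_i,N_i)$ from the law of $(X,U)$ given $V=N_{i-1}$.
The $i$th edge is $(N_i,X_i,N_{i-1})$.
\end{itemize}
By induction, every edge has the law of $(U,X,V)$.
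Given $N_i$, the parts of the walk before and after $N_i$ are independent.

We first show that errors along the walk grow no faster than independent errors would.
The proof is the forward--backward martingale decomposition of Lyons and Zheng~\cite{LZ88}, as used by Naor \textit{et al.}~\cite{NPSS06} to study Ball's Markov type~\cite{Bal92}.

\begin{lemma}
\label{lem:type}
Let $\xi$ be a square-integrable vector-valued function of $(U,X,V)$, and let $\xi_i$ be its value on the $i$th edge.
Then
\[
\E\Big\|\sum_{i=1}^\ell(-1)^{i-1}\xi_i\Big\|^2\le\ell\,\E\|\xi\|^2.
\]
\end{lemma}
\begin{proof}
For $0<i<\ell$, edges $i$ and $i+1$ have the same law and contain $N_i$ as the same endpoint.
Hence $\E[\xi_i\mid N_i]=\E[\xi_{i+1}\mid N_i]$.
Call this vector $\mu_i$, and set $\mu_0=\mu_\ell=0$.
Define
\[
F=\sum_{i=1}^\ell(-1)^{i-1}(\xi_i-\mu_{i-1}),\qquad
G=\sum_{i=1}^\ell(-1)^{i-1}(\xi_i-\mu_i).
\]
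Each $\mu_i$ appears in $F$ and $G$ with opposite signs, so the sum in the lemma is $(F+G)/2$.

Every term of $F$ after the first has mean zero given the earlier edges.
Every term of $G$ before the last has mean zero given the later edges.
So the terms within each sum are orthogonal.
Subtracting a conditional mean does not increase a second moment.
Therefore $\E\|F\|^2$ and $\E\|G\|^2$ are both at most $\ell\,\E\|\xi\|^2$, and the claim follows by convexity.
\end{proof}

We write $f(X)$ for the frequency vector of a tuple of items $X$.

\begin{lemma}[Zig-Zag Lemma]
\label{lem:zigzag}
Let $X$ be uniform on $[n]^L$.
Let $k\le n/2$ be a positive multiple of $2L$, and let $A$ be $(k,\kappa)$-separating.
Assume the following.
\begin{enumerate}
\item[(a)] $I(X;U)\le\lambda L$ and $I(X;V)\le\lambda L$.
\item[(b)] A random variable $D$ is a function of $U$ and also a function of $V$.
\item[(c)] There are vector-valued maps $\phi,\psi$ with $\E\|\psi(V)-\phi(U)-Af(X)\|^2\le\kappa L/16$.
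\end{enumerate}
Then
\[
H(U\mid D)\ge k\Big(\frac14\log\frac nk-\lambda-4\Big).
\]
\end{lemma}
\begin{proof}
Run the walk for $\ell=k/L$ steps, which is an even number.
Let $\mathbf X=(X_1,\ldots,X_\ell)$ and
\[
Z=\sum_{i=1}^\ell(-1)^{i-1}f(X_i).
\]
The tuple $\mathbf X$ contains $k$ items, so $\|Z\|_1\le k$.
We bound $H(\mathbf X\mid N_0)$ from both sides.

Given $N_{i-1}$, the label $X_i$ is independent of the earlier walk.
By the chain rule and (a),
\begin{equation}
\label{eq:lower}
H(\mathbf X\mid N_0)\ge\sum_{i=1}^\ell H(X_i\mid N_{i-1})\ge k(\log n-\lambda).
\end{equation}

Next we recover most of $Z$ from the two ends of the walk.
Put $\xi=\psi(V)-\phi(U)-Af(X)$.
The alternating sum over the edges telescopes to
\[
\phi(N_\ell)-\phi(N_0)=AZ+\Xi,\qquad\text{where }\Xi=\sum_{i=1}^\ell(-1)^{i-1}\xi_i.
\]
By Lemma~\ref{lem:type} and (c), $\E\|\Xi\|^2\le\kappa k/16$.
Let $\widehat Z$ be an integer vector with $\|\widehat Z\|_1\le k$ that minimizes $\|\phi(N_\ell)-\phi(N_0)-A\widehat Z\|$, with ties broken by a fixed rule.
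Since $Z$ is a candidate, $\|A(Z-\widehat Z)\|\le2\|\Xi\|$.
The separation property now gives
\[
\E\|Z-\widehat Z\|_1\le\frac4\kappa\,\E\|\Xi\|^2\le\frac k4.
\]

The vector $\widehat Z$ is a function of $(N_0,N_\ell)$, so
\begin{equation}
\label{eq:upper}
H(\mathbf X\mid N_0)\le H(N_\ell\mid N_0)+H(Z-\widehat Z)+H(\mathbf X\mid Z).
\end{equation}
We take the three terms in turn.

By (b), the value of $D$ is the same at every node of the walk.
The node $N_\ell$ has the law of $U$.
Hence $H(N_\ell\mid N_0)\le H(U\mid D)$.

For the second term, let $\rho=k/n\le1/2$ and consider the distribution $q(z)=\rho^{\|z\|_1}\big(\frac{1-\rho}{1+\rho}\big)^n$ on $\mathbb Z^n$.
Entropy is at most cross-entropy against $q$, and $\log\frac{1+\rho}{1-\rho}\le4\rho$ for $\rho\le1/2$.
Therefore
\[
H(Z-\widehat Z)\le\frac k4\log\frac nk+4k.
\]

For the third term, there are $n^{k/2}$ choices for the labels of the odd steps.
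Together with $Z$, they determine the multiset of items on the even steps, which has at most $(k/2)!\le k^{k/2}$ orderings.
Hence $H(\mathbf X\mid Z)\le\frac k2\log(nk)$.

Combining \eqref{eq:lower} and \eqref{eq:upper},
\[
H(U\mid D)\ge k\log n-k\lambda-\frac k2\log(nk)-\frac k4\log\frac nk-4k
=k\Big(\frac14\log\frac nk-\lambda-4\Big).\qedhere
\]
\end{proof}

\section{Oblivious Frequency Estimation}
\label{sec:oblivious}

We first show that every accurate algorithm has a window that satisfies condition (c) of Lemma~\ref{lem:zigzag}.
We then derive the trade-off and give an algorithm that attains it.

\subsection{A Quiet Window}

An estimate can be off by far more than the effect of one update.
However, the error has to stay bounded over the whole stream, so a typical window adds very little to it.

\begin{lemma}
\label{lem:window}
Suppose an algorithm with update cost $u$ satisfies $\E\|Y-Af\|^2\le\kappa T/64$ on a uniformly random stream.
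For every integer $1\le L\le T$, there are times $\tau$ and $\tau'=\tau+L\le T$ and maps $\phi,\psi$ such that
\[
\E\|\psi(\Sigma_{\tau'})-\phi(\Sigma_\tau)-Af(X)\|^2\le\frac{\kappa L}{16}
\qquad\text{and}\qquad \E|W|\le4Lu,
\]
where $X=(x_{\tau+1},\ldots,x_{\tau'})$ and $W=W_{\tau+1}\cup\cdots\cup W_{\tau'}$.
\end{lemma}
\begin{proof}
Let $a_x$ be column $x$ of $A$, and let $\bar a$ be the average column.
Define the \emph{value} of the state at time $t$ as
\[
v_t(\Sigma_t)=\E[Y\mid\Sigma_t]-(T-t)\bar a.
\]
Let $\mathcal F_t$ be the history of items and states up to time $t$.
Future items are independent of $\mathcal F_t$, and the algorithm depends on the past only through $\Sigma_t$.
Therefore
\[
\E[Y-Af\mid\mathcal F_t]=v_t(\Sigma_t)-\sum_{i\le t}a_{x_i}.
\]
This is a martingale, so its increments over disjoint windows have total second moment at most $\kappa T/64$.

Take the first $\lfloor T/L\rfloor\ge T/(2L)$ consecutive windows of length $L$.
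On average over these windows, the increment has second moment at most $\kappa L/32$, and $\E|W|\le2Lu$.
Fewer than half of the windows exceed twice the first bound, and fewer than half exceed twice the second.
Choose a window that exceeds neither, and set $\phi=v_\tau$ and $\psi=v_{\tau'}$.
\end{proof}

Let $C\supseteq W$ be any random set of cells.
The memories $M_\tau$ and $M_{\tau'}$ agree outside $C$.
Define
\begin{equation}
\label{eq:triple}
U=(R_{\tau'},C,M_\tau,\sigma_\tau),\qquad
V=(R_{\tau'},C,M_{\tau'},\sigma_{\tau'}),\qquad
D=(R_{\tau'},C,M_\tau|_{[S]\setminus C}).
\end{equation}
Then $D$ is a function of $U$ and of $V$.
Since $R_\tau$ is a prefix of $R_{\tau'}$, the variable $U$ determines $\Sigma_\tau$, and $V$ determines $\Sigma_{\tau'}$.
So conditions (b) and (c) of Lemma~\ref{lem:zigzag} hold.
Given $D$, only the cells in $C$ and the secret register remain unknown, so
\begin{equation}
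\label{eq:capacity}
H(U\mid D)\le b\,\E|C|+s.
\end{equation}

\subsection{The Trade-off}

We start with general workloads.

\begin{theorem}[Linear Workloads]
\label{thm:workload}
Let $A$ have $K$ columns, with $2\le K\le T$, and suppose that $\|Az\|^2\ge\kappa\|z\|^2$ for all $z$, where $\kappa>0$.
Consider an obliviously $(\varepsilon,\delta)$-pan-private algorithm with $\delta\le1/\log K$.
If $\E\|Y-Af\|^2\le\kappa T/64$ on a uniformly random stream over $[K]$, then
\[
(ub+1)(s+1)\ge2^{-39}e^{-4\varepsilon}K.
\]
\end{theorem}
\begin{proof}
Put $L=s+1$ and $k^*=2^{-36}e^{-4\varepsilon}K$.
If $2L>k^*$, the claim is immediate.
Otherwise, let $k$ be the largest multiple of $2L$ that is at most $k^*$, so that $k\ge k^*/2$.
Integer vectors satisfy $\|z\|^2\ge\|z\|_1$, so $A$ is $(k,\kappa)$-separating.

Take the window from Lemma~\ref{lem:window}, and define $U,V,D$ by \eqref{eq:triple} with $C=W$.
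Apart from $s$ secret bits, $U$ is a function of the adversary's view with a snapshot at time $\tau$.
The same is true of $V$ with a snapshot at time $\tau'$.
By Lemma~\ref{lem:information}, each of $I(X;U)$ and $I(X;V)$ is at most
\[
s+L(3+\varepsilon\log e)\le\lambda L,\qquad\text{where }\lambda=4+\varepsilon\log e.
\]
Our choice of $k^*$ ensures that $\frac14\log(K/k)\ge9+\varepsilon\log e=\lambda+5$.
Lemma~\ref{lem:zigzag} and \eqref{eq:capacity} give
\[
4(s+1)ub+s\ge H(U\mid D)\ge k\ge k^*/2.
\]
Hence $(ub+1)(s+1)\ge k^*/8$.
\end{proof}

A fixed workload of rank $r\ge2$ has $r$ linearly independent columns.
If its mean squared error is $o(T)$ on every stream, then Theorem~\ref{thm:workload} applies to those columns, with $K=r$, for all large $T$.
For example, the two-way marginals of $p$-bit records then require $(ub+1)(s+1)=\Omega(p^2)$ for constant $\varepsilon$, although each update has only $p$ bits.

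\begin{theorem}[Frequency Estimation]
\label{thm:main}
There is an absolute constant $c>0$ such that the following holds.
Let $\alpha\ge1$ and $\delta\le1/\log n$.
Every $\alpha$-accurate, obliviously $(\varepsilon,\delta)$-pan-private algorithm satisfies
\[
(ub+1)(s+1)\ge c\,e^{-4\varepsilon}\min\Big\{n,\frac T{\alpha^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $K=\min\{n,\lfloor T/(576\alpha^2)\rfloor\}$.
If $K<2$, then $T/\alpha^2<1152$ and the claim is trivial.
Otherwise, draw the stream uniformly from $[K]^T$, and put $m=T/K\ge576\alpha^2$.
Let $\pi$ clip a number to the interval $[m-12\sqrt m,\,m+12\sqrt m]$.
We show that the clipped estimates have small mean squared error.

Fix $x\in[K]$.
The difference $|\pi(Y_x)-\pi(f_x)|$ never exceeds $24\sqrt m$, and it exceeds $\alpha$ with probability at most $10^{-6}$.
Its root mean square is therefore at most $\alpha+0.024\sqrt m\le\sqrt m/12$.

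The count $f_x$ is binomial with mean $m\ge1$, so $\E(f_x-m)^4\le m+3m^2\le4m^2$.
The inequality $|y|-a\le y^2/(4a)$, for $a>0$, gives
\[
|\pi(f_x)-f_x|\le\frac{(f_x-m)^2}{48\sqrt m}.
\]
This has root mean square at most $\sqrt m/24$.

By the triangle inequality, $\E(\pi(Y_x)-f_x)^2\le m/64$.
The sum over $x\in[K]$ is at most $T/64$.
Apply Theorem~\ref{thm:workload} to the $K\times K$ identity matrix with $\kappa=1$, and note that $K\ge\min\{n,T/\alpha^2\}/1152$.
\end{proof}

The proof uses privacy for a snapshot before the window and, separately, for a snapshot after it.
It matters that the adversary also sees the addresses written \emph{after} its snapshot.
Otherwise one write per update would suffice.
We could fill the memory, in random order, with a noisy number of tokens of each item, at least $T$ for each.
An arrival then erases a random token of its item.
The erased addresses are uniformly random, and the remaining memory is a random arrangement of a noisy histogram.

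\subsection{A Matching Algorithm}

Algorithm~\ref{alg:sampled} collects $L$ items in the secret register and then updates $q$ randomly chosen counters.
The counters hold Hadamard coefficients, as in locally private frequency oracles~\cite{BNST17}, and they start with noise, as in earlier pan-private sketches~\cite{DNPRY10,MMNW11}.
Repeated items in a batch would inflate the sampling error.
We prevent this by first subtracting a private histogram of the batch.

Let $n'$ be the power of two in $[n,2n)$, and let $\mathsf H\in\{-1,1\}^{n'\times n'}$ be the Hadamard matrix.
We pad frequency vectors with zeros.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{myproc}{define}{}{}
\myproc{$\sampled(L,q,\varepsilon,\delta)$}{
  Initialize $O\in\mathbb Z^{n'}$ with rounded Gaussian noise for sensitivity $2\sqrt q$\;
  \For{$t\in[T]$}{
    Add $x_t$ to the secret batch $X$\;
    \If{$L$ divides $t$, or $t=T$}{
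      $\tilde f\gets$ private histogram of $X$, rounded and clipped to $[0,L]$\;
      Write the nonzero entries of $\tilde f$, sorted and padded, to the next $2L$ cells\;
      $r\gets f(X)-\tilde f$\;
      $J\gets$ a uniformly random $q$-subset of $[n']$\;
      \For{$j\in J$}{$O_j\gets O_j+(\mathsf Hr)_j$\;}
      Empty $X$\;
    }
  }
  Draw a fresh vector $\gamma'$ with the same law as the initial noise\;
  \KwRet $Y=\frac1q\mathsf H^{\mathsf T}(O+\gamma')+\sum_{\text{batches}}\tilde f$\;
}
\caption{The $\sampled$ algorithm}
\label{alg:sampled}
\end{algorithm}

\begin{theorem}[$\sampled$]
\label{thm:upper}
There is an absolute constant $c_1$ such that the following holds.
Let $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\theta=\varepsilon^{-1}\ln(1/\delta)$.
Let $n\le T$, $\alpha\ge c_1\theta$ and $b\ge c_1\log(T\theta)$.
For every integer $1\le L\le T$ and a suitable $q$, Algorithm~\ref{alg:sampled} is $\alpha$-accurate and obliviously $(\varepsilon,\delta)$-pan-private, with
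\[
s=(L-1)\lceil\log n\rceil
\qquad\text{and}\qquad
u=O\Big(1+\frac{\theta^2}L\min\Big\{n,\frac T{\alpha^2}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Take $q=\min\{n',\lceil c_2\theta^2T/\alpha^2\rceil\}$ for a large constant $c_2$.
Between arrivals, the register holds at most $L-1$ items.
Each of the $\lceil T/L\rceil$ batches writes $2L+q$ cells.
This gives the stated $s$ and $u$.

For privacy, the sets $J$ are independent of the stream and determine all write addresses, so we condition on them.
Neighboring streams differ in one batch.
By Lemma~\ref{lem:mechanisms}, the list of all histograms $\tilde f$ is $(\varepsilon/2,\delta/2)$-differentially private.
Fix this list and the snapshot time $\tau$.
Let $G$ and $G'$ be the total increments to $O$ up to time $\tau$ and after it, and let $\gamma$ be the initial noise.
The rest of the adversary's view is a function of $(G+\gamma,\,G'+\gamma')$.
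Replacing one item changes one residual $r$ by a difference of two unit vectors.
It therefore changes $(G,G')$ by at most $2\sqrt q$ in norm.
Lemma~\ref{lem:mechanisms} and adaptive composition give $(\varepsilon,\delta)$-privacy.

For accuracy, fix an item $x$ and condition on the histograms.
A batch contributes $\tilde f_x+\frac1q\sum_{j\in J}\mathsf H_{jx}(\mathsf Hr)_j$ to $Y_x$.
Since $\mathsf H^{\mathsf T}\mathsf H=n'I$, this has mean $\tilde f_x+r_x=f(X)_x$.
Its variance is at most $\|\mathsf Hr\|^2/(qn')=\|r\|^2/q$, and it is zero if $q=n'$.
The sets $J$ are independent, and the expected sum of $\|r\|^2$ over all batches is $O(T\theta^2)$.
The Gaussian noise has mean zero and adds variance $O(n'\theta^2/q)$.
So the mean squared error is $O(T\theta^2/q)$ if $q<n'$, and $O(\theta^2)$ if $q=n'$.
For large $c_1$ and $c_2$, both are at most $10^{-7}\alpha^2$.

Finally, we store $O$ modulo $2^b$, which is post-processing.
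The increments to a counter total at most $T^2$ in magnitude.
For large $c_1$, the probability that any counter overflows is thus at most $10^{-7}$.
Chebyshev's inequality completes the proof.
\end{proof}

For $L\le\min\{n,T/\alpha^2\}$, the product $(ub+1)(s+1)$ is within a factor $O(\theta^2b\log n)$ of the bound in Theorem~\ref{thm:main}.

\subsection{The Punctual and Lazy Sketches}
\label{sec:ends}

The $\punctual$ and the $\lazy$ both release an estimate of the sketch array.
This task contains frequency estimation on $w$ items.

\begin{corollary}
\label{cor:sketch}
Let $h_1$ be onto $[w]$, where $w\ge2$.
Let $\varepsilon$ be constant, $\delta\le1/\log w$ and $1\le\alpha\le\sqrt{T/w}$.
An obliviously $(\varepsilon,\delta)$-pan-private algorithm that is $\alpha$-accurate for each cell in the first row of the sketch satisfies $(ub+1)(s+1)=\Omega(w)$.
\end{corollary}
\begin{proof}
Restrict the stream to one item from each class of $h_1$.
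Up to known signs, the first row is the frequency vector of these items.
Apply Theorem~\ref{thm:main}.
\end{proof}

The two sketches were not designed for intrusions, and in~\cite{Hol25} their binary counters store exact counts.
A standard change makes these counters pan-private~\cite{CSS11}.
Each tree node starts with a noise value and receives a second one when it closes, and only the running totals are stored.
As in Theorem~\ref{thm:upper}, the adversary's view is then a function of two noisy sums per node, one for each side of the snapshot.
An item affects $O(d\log T)$ of these sums, each by $O(1)$.
In both sketches, the writes to these counters follow a fixed schedule.

Take $d=O(\log T)$, $b=\Theta(\log T)$, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(T)$.
The modified $\punctual$ has $s=0$, update cost $w\polylog T$ and error $\polylog T$.
The modified $\lazy$, with its exact buffer in the secret register, has $s=w\polylog T$, update cost $\polylog T$ and error $w+\polylog T$.
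Once $T\ge w^3\polylog T$, Corollary~\ref{cor:sketch} shows that both attain the optimal product, up to polylogarithmic factors.
In particular, an algorithm in this model with the accuracy and update cost of the $\lazy$ needs $w/\polylog T$ secret bits.

\section{Pan-Privacy with Hidden Addresses}
\label{sec:pan}

We now show the adversary only the outputs and one snapshot.
The set $W$ may then reveal the arriving item, so we cannot take $C=W$.
Instead, the analysis hides $W$ inside a random set of cells.
This is a form of cell sampling~\cite{PTW10,LNN15}.
The zig-zag walk is what allows us to apply it to adaptive updates.

\begin{theorem}[Pan-Private Sketches]
\label{thm:pan}
Let $n$ be sufficiently large, $d\ge2\log n$ and $1024\le w\le\sqrt n$.
With probability at least $1-2/n$ over fully random hash functions, the matrix $A$ of a $\cms$ or $\cs$ has the following property.
Let $\varepsilon\le(\log n)/100$ and $\delta\le1/100$.
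Every $(\varepsilon,\delta)$-pan-private algorithm with $s=0$ that estimates each entry of $Af$ with mean squared error at most $T/(128w)$, on every stream, has
\[
u=\Omega\left(\min\left\{\frac{w\log n}{b},\ \frac{\log n}{\log\big(2+Sb/(w\log n)\big)}\right\}\right).
\]
The algorithm may depend arbitrarily on $A$.
\end{theorem}
\begin{proof}
Let $k=2\lfloor w/1024\rfloor$, so that $w/1024\le k\le w/512$.
By Lemma~\ref{lem:expander}, we may assume that $A$ is $(k,\kappa)$-separating with $\kappa=d/2$.
The total mean squared error is at most $dT/128=\kappa T/64$.
Lemma~\ref{lem:window} with $L=1$ provides a single update $X$ with $\E|W|\le4u$.

Let $C_0$ contain each cell with probability
\[
p=\min\Big\{\frac12,\ \frac{k\log n}{50Sb}\Big\},
\]
independently of the other cells and of the execution.
Set $C=W\cup C_0$, and define $U,V,D$ by \eqref{eq:triple}.

Let $\nu$ be the law of $C_0$.
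Given the whole execution, including the stream, $C$ equals a set $C'\supseteq W$ with probability $\nu(C')/p^{|W|}$.
The divergence of this conditional law from $\nu$ is $|W|\log(1/p)$.
So the mutual information between $C$ and the execution is at most $4u\log(1/p)$.
Both $(R_{\tau'},M_\tau)$ and $(R_{\tau'},M_{\tau'})$ are differentially private.
By the chain rule and Lemma~\ref{lem:information}, each of $I(X;U)$ and $I(X;V)$ is at most
\[
\lambda=1+0.035\log n+4u\log(1/p).
\]

If $4u\log(1/p)>0.04\log n$, then $u$ is at least a constant times the second term in the minimum.
Otherwise $\lambda\le1+0.075\log n$.
Since $k\le\sqrt n$ and $n$ is large,
\[
\frac14\log\frac nk-\lambda-4\ge0.05\log n-5\ge0.04\log n.
\]
Lemma~\ref{lem:zigzag} and \eqref{eq:capacity} give $b(4u+pS)\ge0.04\,k\log n$.
As $pSb\le0.02\,k\log n$, we obtain $u\ge k\log n/(200b)$.
\end{proof}

The error allowed here is mild.
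Every stream has $\|f\|^2\ge T$, so $T/w$ is the smallest value taken by the usual bound $\|f\|^2/w$ on the variance from collisions.

\begin{corollary}[Separation]
\label{cor:separation}
Let $n$ be large, $d=\lceil2\log n\rceil$, $\log n\le w\le\sqrt n$, $T=n^2$, $\varepsilon=1$ and $\delta=1/n$.
Let $b$ be a large constant times $\log n$, let $s=0$, and let $A$ be as in Theorem~\ref{thm:pan}.
Consider releasing $Af$ with mean squared error at most $T/(128w)$ per entry, using $w\polylog n$ cells.
\begin{enumerate}
\item Differential privacy under continual observation is possible with $O(1)$ amortized cell probes per update.
\item Pan-privacy requires $\Omega(\log n/\log\log n)$ writes per update, even for a single release, and $d$ writes suffice for a single release.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, we use buffering as in~\cite{Hol25,AY20}.
Store $dw$ arrivals in an array.
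When the array is full, compute its sketch and feed each entry to a Gaussian binary counter~\cite{DNPR10,CSS11}.
Each counter uses $O(\log T)$ cells and $O(1)$ amortized probes per increment.
A batch therefore costs $O(dw)$ amortized probes.
One item changes one batch vector by at most $2\sqrt d$ in norm, so polylogarithmic noise gives privacy.
The mean squared error at any time is $O(d^2w^2)+\polylog n=O(n\log^2n)$, which is below $T/(128w)$.

The lower bound in the second part is Theorem~\ref{thm:pan}.
For the upper bound, initialize the sketch with noise, update it in place, and add fresh noise at the release.
\end{proof}

Improving Theorem~\ref{thm:pan} beyond a logarithm, for any explicit workload, would meet a known obstacle.
Suppose that $A=A_1A_2$ for integer matrices, and that each column of $A_2$ has at most $u$ nonzero entries.
Working modulo $2^b$, store $A_2f+z$ and $A_1z+\gamma$, where $z$ is uniform and $\gamma$ is noise.
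An update writes at most $u$ cells, and a snapshot can be simulated from $Af-\gamma$.
So a lower bound for pan-privacy is also a lower bound for sparse factorizations with small inner dimension.
For explicit matrices and linear space, the known bounds of this kind are only logarithmic~\cite{DGW19}.

\section{Prior Work}
\label{sec:priors}

Work on the speed of private sketches has concerned upper bounds~\cite{EMM23,Hol25,PS26}.
Holland's comparison of punctual and lazy updates~\cite{Hol25} is the starting point of this paper.
Pagh and Sejer~\cite{PS26} show that continual observation adds only a constant factor to the running time of a linear sketch when the memory is hidden.
Our results show that this changes once the memory and its write addresses are exposed.

Pan-privacy was introduced by Dwork \textit{et al.}~\cite{DNPRY10}, and Mir \textit{et al.}~\cite{MMNW11} applied it to sketches.
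Its known separations from central privacy concern error or sample size~\cite{AJM20,CU21}.
Epasto, Lyu and Manurangsi~\cite{ELM26} prove unconditional lower bounds on the memory of private algorithms.
None of these results bounds update time.

For hidden memory contents and visible accesses, Larsen and Nielsen~\cite{LN18} prove a logarithmic cell-probe lower bound for oblivious RAM.
Persiano and Yeo~\cite{PY19} extend it to differential privacy.
Guo, Hong and Li~\cite{GHL26} give tight bounds for differentially oblivious priority queues in a model where payloads are indivisible.

The closest result in spirit to Theorem~\ref{thm:main} is due to Roche, Aviv and Choi~\cite{RAC16}.
They observe that an oblivious store that touches little of its memory must reveal something about recent operations to an attacker who later obtains its whole state.
Their setting is exact storage with history independence.
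A private sketch only needs approximate aggregates, and it can discard or randomize individual updates.
Theorem~\ref{thm:upper} shows that this freedom does reduce the cost, and Theorem~\ref{thm:main} shows by how much at most.

Without privacy, Larsen, Nelson and Nguyen~\cite{LNN15} prove update-time lower bounds for streaming algorithms whose probes are non-adaptive.
Alman and Yu~\cite{AY20} bypass these bounds by buffering, and they explain why lower bounds for adaptive algorithms appear difficult.
Theorem~\ref{thm:pan} obtains such a bound by assuming pan-privacy in place of non-adaptivity.

Paths built from conditionally independent copies of an edge are familiar in additive combinatorics, for example in Tao's entropy version of the Balog--Szemer\'edi--Gowers theorem~\cite{Tao10}.
Lemma~\ref{lem:type} is also a known technique.
What is new here is their combination with the values of Lemma~\ref{lem:window}, which turns accuracy and privacy into a bound on the number of cells written.

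\section{Conclusion}

We have shown that fast private updates depend on keeping something hidden.
Against an adversary who sees the write addresses and one snapshot, the bits written per update and the secret bits satisfy $(ub+1)(s+1)=\Omega(\min\{n,T/\alpha^2\})$.
In the range of Theorem~\ref{thm:upper}, this is tight up to polylogarithmic factors.
Against a snapshot alone, an algorithm that accurately releases a random sketch of logarithmic depth, in nearly linear space and for the widths of Corollary~\ref{cor:separation}, can save at most a factor $O(\log\log n)$ over updating every row.

Two questions remain open.
Theorem~\ref{thm:pan} concerns the release of the sketch array, and we do not know whether a similar bound holds for point queries.
We also do not know whether some workload, even a random one, requires polynomial update time under pan-privacy alone while admitting constant update time with hidden memory.

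\end{document}
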